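\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Halt}{\mathsf{Halt}}
\newcommand{\uc}{\tilde{\Sigma}_{uc}}
\newcommand{\cm}[1]{\mathsf{#1}}
\newcommand{\head}[1]{\par\medskip\noindent{\it #1}\ }
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\begin{document}
\title{{\bf Supervisory Control of Max-Product Fuzzy Discrete Event Systems Is Undecidable Almost Everywhere on an Open Set}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{150mm}
{\bf Abstract:} Qiu gave a finite test for the controllability of fuzzy discrete event systems (DESs) modeled by max-min automata, and left max-product automata without one. The known undecidability proofs for weighted automata use absent transitions and exactly matched weights, so they leave room for a test that works for positive grades, or for almost all grades. We prove that no such test exists. In our systems the plant and the specification share their events and differ in one initial grade, one initial grade is normalized to $1$, and the remaining grades are positive and vary independently. (i) With a fixed number of states and two events, both uncontrollable to a positive degree, we compute from a Turing machine an open cube of systems. If the machine does not halt, every system in the cube is controllable; if it halts, almost every one has only the empty controllable sublanguage. Hence every test that never errs leaves almost all systems of some open cube undecided. (ii) With a third, fully controllable, event, there is one open cube in which almost every system has a maximally permissive supervisor but no computable one, even if the grades are given as an oracle. (iii) The exceptional systems lie in an explicit null set, defined by a multiplicative relation among three grades, and some exception is unavoidable.
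\end{minipage}
\end{center}

\section*{I. Introduction}

Supervisory control theory [15] asks whether a discrete event system (DES) can be confined to a specified behavior when some of its events cannot be disabled. Lin and Ying [11] introduced fuzzy DESs for applications, such as medical treatment, in which states and transitions hold only to a degree. A state is then a vector of grades in $[0,1]$, an event is a matrix of grades, and events act by max-product composition. Supervisory control of fuzzy DESs was developed by Qiu [14] and by Cao and Ying [4]. Qiu showed that a specification is achievable exactly when it satisfies a fuzzy controllability condition, and that a supremal controllable sublanguage always exists.

To use these results one must be able to test the condition and to compute the sublanguage. Max-min automata reach finitely many fuzzy states, and for them both tasks have been carried out [14,16]. A max-product automaton may reach infinitely many. Qiu identified this as the obstacle to a general test [14, Sections III-B and V], and gave criteria for special cases only.

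In the worst case a negative answer is to be expected. Taking logarithms turns max-product automata into max-plus automata, whose equivalence problem is undecidable by Krob's theorem [10]. Other proofs are known [1,2], and the theorem has been transferred to automata with multiplicative grades [17]. Comparison of max-plus automata with integer weights is undecidable for 553 states [5] and decidable for two [13].

These results say little about the systems that motivated the theory. Their proofs use transitions of grade $0$ and integer weights that cancel exactly, whereas the grades of a fuzzy DES are estimates, for which exact coincidences have no meaning. There are also reasons to expect that removing these features helps. If all grades are positive, the normalized states lie in a compact set; if their logarithms are moreover commensurable, there are only finitely many of them, as Gaubert showed [8]. For broad classes of dynamical systems, robustness to perturbation implies decidability [3]. On the other side, Henzinger and Raskin [9] proved undecidability under perturbed timing, and Fijalkow, Gimbert, Horn and Oualhadj [7] proved it for probabilistic automata whose nonzero probabilities are unspecified but whose zero pattern is fixed. To our knowledge, undecidability has not been shown for max-plus automata with only finite weights, or with independently perturbed weights.

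The practical form of Qiu's question is therefore whether max-product supervisory control is algorithmically solvable for {\it positive and generic} grades. We show that it is not. The specification will be the plant with one initial grade lowered. We call a system {\it nonresonant} if three designated grades satisfy no relation of a certain multiplicative form; almost all systems are nonresonant. Our results are as follows.

(i) For two events with positive degrees of uncontrollability and a fixed number of states, the halting problem reduces to distinguishing an open cube of controllable systems from an open cube in which no nonresonant system has a nonempty controllable sublanguage. Moreover, for every nonresonant rational pair of events in a fixed open set, controllability is undecidable with the initial states as the only input (Theorem 1). Every test that never errs leaves all nonresonant systems of some open cube undecided (Corollary 1).

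(ii) With a third, fully controllable, event, there is a fixed open cube in which almost every system has a noncomputable supremal controllable sublanguage. For such a system, every computable supervisor that respects the specification completely blocks infinitely many strings that the optimal supervisor allows in full (Theorem 2).

(iii) The exceptional set cannot be removed, since controllability is decidable on a dense set of resonant systems (Proposition 1).

Two difficulties have to be overcome. First, positive grades confine the state to a bounded range, and an open set of systems tolerates a fixed amount of error. We therefore repeat a computation many times at a very small scale. A correct repetition earns a small gain, and an incorrect one must spend a proportional amount of error. Second, independent perturbations accumulate without bound along a string. We cancel them exactly, by routing all competing paths through the same transitions in different orders. Two differences of weights are deliberately left uncancelled and serve as step sizes.

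The use of Diophantine equations goes back to Krob [10]. Testing a number by storing it with both signs and taking an extremum is standard [1], and [2] accumulates such tests in registers. The aim of making a simulation independent of numerical values is shared with [7].

Section II fixes the model. Section III constructs the automata. Section IV proves the theorems, and Section V discusses their scope.

\section*{II. Max-Product Fuzzy Discrete Event Systems}

\subsection*{{\it A. Languages and Supervisors}}

We follow [14]. A {\it max-product automaton} $\tilde G$ with $n$ states consists of an initial row vector $q_0\in[0,1]^n$ and a matrix in $[0,1]^{n\times n}$ for each event $\sigma$ of a finite set $\tilde\Sigma$. With $(q\circ\sigma)_k=\max_i q_i\sigma_{ik}$, its language is
\[
{\cal L}_{\tilde G}(s)=\max_i\,(q_0\circ s)_i,\qquad s\in\tilde\Sigma^*.
\]
This value does not increase when $s$ is extended. The empty string is $\epsilon$, inclusion of fuzzy languages is pointwise inequality, and $pr(M)(s)=\sup_t M(st)$.

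Write $L={\cal L}_{\tilde G}$, and let $\uc(\sigma)\in[0,1]$ be the degree to which $\sigma$ is uncontrollable. A fuzzy language $M$ is {\it controllable} if
\begin{equation}
\min\{pr(M)(s),\ \uc(\sigma),\ L(s\sigma)\}\le pr(M)(s\sigma)\quad\mbox{for all }s,\sigma.
\end{equation}
A {\it supervisor} $\tilde S$ assigns a degree $\tilde S(s)(\sigma)\in[0,1]$ to each string and event. It is {\it admissible} if $\tilde S(s)(\sigma)\ge\min\{\uc(\sigma),L(s\sigma)\}$ always holds. The closed loop is defined by ${\cal L}_{\tilde S/\tilde G}(\epsilon)=1$ and
\[
{\cal L}_{\tilde S/\tilde G}(s\sigma)=\min\{{\cal L}_{\tilde S/\tilde G}(s),\ L(s\sigma),\ \tilde S(s)(\sigma)\}.
\]
The closed loop of an admissible supervisor satisfies (1). Conversely, if $M\subseteq L$ is controllable and $M(\epsilon)=1$, then $pr(M)$ is such a closed loop [14, Theorem 1]. The union $K^<$ of the controllable sublanguages of $K$ is controllable, and $pr(K^<)=K^<$ if $pr(K)=K$ [14, Lemma 1 and Proposition 2]. A supervisor whose closed loop is $K^<$ is {\it maximally permissive}.

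\subsection*{{\it B. Instances and Their Perturbations}}

An {\it instance} consists of a plant $\tilde G$ and a specification automaton $\tilde H$ with the same event matrices. Their initial vectors $q_0$ and $p_0$ both equal $1$ at a designated state $\cm{st}$. They agree everywhere except at a designated state $m$, where $p_0(m)\le q_0(m)$. Put $K={\cal L}_{\tilde H}$. Then $K=pr(K)\subseteq L$ and $K(\epsilon)=1$, as the controllability theorem of [14] requires. The instance is {\it controllable} if $K$ is.

The {\it grades} of an instance are all entries of the event matrices, the entries of $q_0$ other than $q_0(\cm{st})$, and $p_0(m)$. They are independent coordinates on the space of instances. Distance is the maximum norm, a {\it cube} is an open ball, and ``almost every'' refers to Lebesgue measure.

\head{Remark 1.} Some sharing of grades between $\tilde G$ and $\tilde H$ is needed for the problem to be nontrivial. Suppose that $K\subseteq L$, that all event grades lie in $(0,1)$, and that $\uc(\sigma)>0$. Then (1) forces $K(s\sigma)=L(s\sigma)$ for all long $s$ (compare [14, Eq.~(18)]). This equates a product of grades of $\tilde H$ with a product of grades of $\tilde G$, which almost never happens if the two are chosen independently.

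\medskip
Our instances have an event $\beta$ with positive entries. An instance is {\it nonresonant} if
\begin{equation}
\xi=\log_3(\beta_{11}/\beta_{33})\quad\mbox{and}\quad \zeta=\log_3(\beta_{22}/\beta_{33})
\end{equation}
are linearly independent over $\mathbb Q$. In that case $\mathbb Z\xi+\mathbb Z\zeta$ is dense in $\mathbb R$. The resonant instances lie on countably many hypersurfaces and so form a null set. For rational grades, nonresonance can be decided by factoring.

\head{Example 1.} Incommensurable logarithms are what allow a positive system to have infinitely many normalized states. Take
\[
\alpha=\begin{bmatrix}0.9&0.1\\0.1&0.6\end{bmatrix},\qquad
\beta=\begin{bmatrix}0.4&0.1\\0.1&0.8\end{bmatrix}.
\]
While the ratio $q_1/q_2$ lies in $[1/2,3/2)$, the event $\alpha$ multiplies it by $3/2$ and $\beta$ multiplies it by $1/2$. Apply $\alpha$ when it is below $1$ and $\beta$ otherwise. Its logarithm then undergoes an irrational rotation, so the ratios reached are dense in that interval.

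\medskip
Call a string $s$ {\it bad} if $K(s)<L(s)$, and let $\tilde\Sigma_+=\{\sigma:\uc(\sigma)>0\}$.

\head{Lemma 1.} Suppose that all event grades of an instance are less than $1$.

(i) If $st$ is bad for infinitely many $t\in\tilde\Sigma_+^*$, then $K^<(s)=0$.

(ii) If $s't$ is not bad for any prefix $s'$ of $s$ and any $t\in\tilde\Sigma_+^*$, then $K^<(s)=K(s)$.

\head{Proof:} (i) Let $b$ be the least positive value of $\uc$. Iterating (1) gives
\[
K(st)\ge K^<(st)\ge\min\{K^<(s),\,b,\,L(st)\}\qquad(t\in\tilde\Sigma_+^*).
\]
Since $L(st)\to0$ as $|t|\to\infty$, a positive value of $K^<(s)$ would give $K(st)\ge L(st)$ for all long $t$.

(ii) The strings satisfying the hypothesis form a set that is closed under taking prefixes and under appending events of $\tilde\Sigma_+$. On this set $K=L$. The language that equals $K$ on this set and $0$ elsewhere therefore satisfies (1). \qed

\section*{III. Computation by Perturbed Max-Product Automata}

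Let $\Halt\subseteq\mathbb N$ be the halting set. By the Davis--Putnam--Robinson--Matiyasevich theorem [12], there is an integer polynomial $P$ such that $j\in\Halt$ if and only if $P(j,k_1,\dots,k_r)=0$ for some $k_1,\dots,k_r\in\mathbb N$. The automata of this section depend only on $P$, and not on $j$.

\subsection*{{\it A. A Bounded Linear System with Errors}}

For $k=(k_0,\dots,k_r)$, let $\mu(k)$ be the row vector of all monomials in $k$ of degree at most $\deg P$, with the constant monomial first. Put $e=\mu(0)$, and write $P(k)=\langle\bar P,\mu(k)\rangle$. There are integer matrices $T_i$ such that $\mu(k)T_i$ is obtained from $\mu(k)$ by increasing $k_i$ by one. Choose a positive integer $C$ with $\|yT_i\|_1\le C\|y\|_1$ for all $y$ and $i$, and put $\kappa=1+\|\bar P\|_\infty$.

Consider vectors $v=(y,U,X,Y)\in\mathbb R^d$, where $y$ has the length of $\mu$ and $U,X,Y$ are scalars. Each of the following {\it operations} $o$ has a domain $D_o$, which is a rational subspace, and a rational linear map $A_o$:
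\[
\begin{array}{lll}
o&D_o&vA_o\\ \hline
\cm{step}_0&\mathbb R^d&(yT_0/C,\ U,\ X,\ Y-U)\\
\cm{step}_i\ (1\le i\le r)&\mathbb R^d&(yT_i/C,\ U,\ X,\ Y)\\
\cm{cash}&\langle\bar P,y\rangle=0,\ Y=0\quad&(Ue,\ U,\ X,\ X)\\
\cm{clear}&\mathbb R^d&0
\end{array}
\]
A {\it run} from $v_0$ is a finite sequence of steps. Step $t$ chooses an operation $o$ and any $\hat v_t\in D_o$, and sets $v_t=\hat v_tA_o$. Only the last step may be $\cm{clear}$. The {\it error} of the run is $\sum_t\|\hat v_t-v_{t-1}\|_1$. Its {\it gain} is the sum of the first coordinates of $\hat v_t$ over the $\cm{cash}$ steps. For $u>0$, put $v(j,u)=(ue,u,ju,ju)$.

\head{Lemma 2.} (i) If $j\notin\Halt$, then every run from $v(j,u)$ with error $E<u/(j+3)$ has gain at most $\kappa E$.

(ii) If $j\in\Halt$, then some run from $v(j,u)$ back to $v(j,u)$ has error $0$ and gain in $(0,u]$, and all its vectors have maximum norm at most $(j+1)u$.

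\head{Proof:} (i) Until $\cm{clear}$, the coordinates $U$ and $X$ change only through errors. Hence $|U-u|\le E$ and $|X-ju|\le E$ throughout. Cut the run after each $\cm{cash}$, and consider a piece that ends with $\cm{cash}$. It starts at a vector $(U_0e,U_0,X_0,X_0)$ with $U_0>0$. Let $E'$ be its error and $k_i$ its number of operations $\cm{step}_i$.

The vector chosen at $\cm{cash}$ has $Y=0$. This coordinate started at $X_0$, was decreased $k_0$ times by the current $U$, and was changed by at most $E$ through errors. Therefore $|j-k_0|u\le(k_0+2)E$. If $k_0\ne j$, then $|j-k_0|/(k_0+2)\ge1/(j+3)$, contrary to the bound on $E$. So $k_0=j$, and $P(k)$ is a nonzero integer.

The maps $T_i/C$ do not increase the $1$-norm. Thus the $y$-part of the vector chosen at $\cm{cash}$ is $\omega\mu(k)+y'$, where $\omega=U_0C^{-(k_0+\dots+k_r)}>0$ and $\|y'\|_1\le E'$. It is orthogonal to $\bar P$, so
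\[
\omega\le\omega|P(k)|=|\langle\bar P,y'\rangle|\le(\kappa-1)E'.
\]
The piece gains at most $\omega+E'\le\kappa E'$. Summing over the pieces proves (i).

(ii) Take a zero $k$ of $P$ with $k_0=j$. Perform $\cm{step}_i$ exactly $k_i$ times for each $i$, and then $\cm{cash}$, all without error. The gain is $uC^{-(k_0+\dots+k_r)}$. Throughout, $\|y\|_1\le u$ and $0\le Y\le ju$. \qed

\subsection*{{\it B. A Register Machine}}

We implement runs using only maxima and additions of $\pm\xi$ and $\pm\zeta$. In this subsection $\xi$ and $\zeta$ are arbitrary reals. The registers are a {\it cover} $\top$, a {\it mark} $m$, and the {\it work registers} $h$ and $a_i^+,a_i^-,b_i^+,b_i^-$ for $1\le i\le d$.

The pair $a_i$ has {\it value} $(a_i^+-a_i^-)/2$ and {\it level} $(a_i^++a_i^-)/2$, and similarly for $b_i$. Adding opposite amounts to the two registers of a pair shifts its value and preserves its level. Note that
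\begin{equation}
\max\{a_i^+,a_i^-\}=\mbox{level}+|\mbox{value}|.
\end{equation}

For each operation $o$, fix a basis of $D_o$ consisting of integer vectors $z$ for which $zA_o$ is also an integer vector. The {\it commands} are listed below. Here $z$ ranges over the basis of $D_o$, and $\theta$ over the four symbols $\pm\xi,\pm\zeta$.
\begin{itemize}
\item $\cm{move}(o,z,\theta)$ shifts the values of the pairs $a$ by $-\theta z$ and those of the pairs $b$ by $\theta zA_o$. If $o=\cm{cash}$, it also subtracts $\theta z_1$ from $h$.
\item $\cm{commit}(o)$ replaces both $a_i^+$ and $a_i^-$ by their maximum and then exchanges the pairs $a_i$ and $b_i$, for every $i$.
\item $\cm{check}$ replaces $m$ by $\max\{m,Z\}$, where $Z$ is the maximum of the work registers.
\item $\cm{raise}(\theta)$ adds $\theta$ to $m$.
\item $\cm{set}(p,\theta)$ adds $\theta$ to the work register $p$, and $\cm{go}$ does nothing.
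\end{itemize}
Every command is a max-plus linear map, and none changes $\top$.

A {\it basic program} is an infinite sequence of commands with these properties.
\begin{itemize}
\item It begins with a $\cm{move}$ or a $\cm{commit}$.
\item A $\cm{move}$ for $o$ is followed by a $\cm{move}$ for $o$ or by $\cm{commit}(o)$.
\item $\cm{commit}(\cm{clear})$ is followed by $\cm{check}$, and any other $\cm{commit}$ by a $\cm{move}$ or a $\cm{commit}$.
\item $\cm{check}$ and $\cm{raise}$ are followed by a $\cm{raise}$.
\end{itemize}
An {\it extended program} consists of $\cm{set}$ commands, then $\cm{go}$, then a basic program; we also allow an infinite sequence of $\cm{set}$ commands. Each class is thus defined by its permitted first commands and its permitted adjacent pairs. A program executes $\cm{check}$ at most once, and $Z$ will always mean the value at that moment.

Let $R$ be a large integer, and put
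\[
u_j=\frac1{R(j+1)},\qquad \delta_j=\frac{u_j}{4d(j+3)}.
\]
Define contents $\Delta^{(j)}$ for the work registers as follows. Every pair has level $-\delta_j$, the pairs $a$ have values $v(j,u_j)$, the pairs $b$ have values $0$, and $h=(4d\kappa+1)\delta_j$. A vector $x$ of register contents is {\it $j$-close} if $|x_m+1|<0.03$ and
\[
|x_p-x_m-\Delta^{(j)}_p|<\delta_j/8\quad\mbox{for every work register }p.
\]

\head{Lemma 3.} One can choose $R$, depending only on $P$, so that $\|\Delta^{(j)}\|_\infty\le0.01$ for all $j$ and the following hold whenever $|\xi|,|\zeta|\le1/R$ and $x$ is $j$-close.

(i) If $j\notin\Halt$, every basic program that reaches $\cm{check}$ from $x$ has $Z>x_m$.

(ii) If $j\in\Halt$ and $\xi,\zeta$ are linearly independent over $\mathbb Q$, some basic program reaches $\cm{check}$ from $x$ with $Z<x_m$, and keeps all work registers in $[-1.1,-0.9]$.

\head{Proof:} Write $u=u_j$ and $\delta=\delta_j$. Before $\cm{check}$, the commands act on the work registers alone. They commute with adding a constant and do not increase distances in the maximum norm. We may therefore start the work registers at $\Delta^{(j)}$. It then suffices to prove $Z\ge\delta$ in (i), and to achieve $Z\le-\delta/2$ with all work registers in $[-0.05,0.05]$ in (ii).

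Suppose the pairs $a$ have values $v$ and the pairs $b$ have values $0$. Perform some moves for $o$, and let $\hat v\in D_o$ be the sum of their vectors $\theta z$. The values become $v-\hat v$ and $\hat vA_o$. After $\cm{commit}(o)$ they are $\hat vA_o$ and $0$. By (3), the levels have been permuted and increased by a total of $\|v-\hat v\|_1$. Thus a basic program performs a run from $v(j,u)$. The sum of the $2d$ levels grows by the error $E$, and $h$ falls by the gain. At $\cm{check}$ all values are $0$, because the last operation was $\cm{clear}$.

(i) Suppose $Z<\delta$. Then every level is less than $\delta$, so $E<4d\delta=u/(j+3)$. By Lemma 2(i) the gain is at most $4d\kappa\delta$. Hence $h\ge\delta$, a contradiction.

(ii) Repeat the run of Lemma 2(ii) until the gain first reaches $(4d\kappa+2)\delta$, and then perform $\cm{clear}$ without error. Express each chosen vector in the basis of its domain, and approximate the coefficients by elements of the dense group $\mathbb Z\xi+\mathbb Z\zeta$. The resulting run can be performed by moves. If the approximation is close enough, its error is less than $\delta/4$ and its gain has changed by less than $\delta/4$. Then $Z\le-3\delta/4$.

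It remains to bound the registers. An element $t$ of $\mathbb Z\xi+\mathbb Z\zeta$ is a sum of terms $\pm\xi,\pm\zeta$. Order the terms so that, as long as both signs remain, each term opposes the sign of the current partial sum. All partial sums then have absolute value at most $|t|+|\xi|+|\zeta|$. With the moves in this order, every work register is $O((j+1)u+|\xi|+|\zeta|)=O(1/R)$ at all times. The implied constant depends only on $P$ and the fixed bases, so a large $R$ gives all the required bounds. \qed

\subsection*{{\it C. Exact Cancellation of Independent Weights}}

We next execute the commands in an automaton whose edge weights are arbitrary. Let $\nu$ be the number of registers. Take $\nu+4$ {\it slots}, numbered from $1$, and identify the registers with the first $\nu$. Consider the graph on the slots with the following letters.
\begin{itemize}
\item The {\it idle} letters $\iota$, $\sharp$ and $\gamma$ have a loop at every slot. The letter $\gamma$ is present only when we work with extended programs.
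\item $\cm{kill}(p)$ has a loop at every slot except $p$.
\item $\cm{copy}(p,q)$, for $p\ne q$, has a loop at every slot and an edge from $p$ to $q$.
\end{itemize}
Each labelled edge has its own real weight. Words act on row vectors over $\mathbb R\cup\{-\infty\}$ by max-plus multiplication. A {\it form} is an integer linear combination of the edge weights, regarded as indeterminates. Let $\xi$ and $\zeta$ be the weights of the $\iota$-loops at slots $1$ and $2$, respectively, minus that at slot $3$. Number the commands $c=0,1,2,\dots$, and write $c(x)$ for the result of applying $c$ to $x$.

\head{Lemma 4.} There are forms $\varphi_1,\dots,\varphi_\nu$, each a difference of two edge weights, and for every command $c$ a form $\lambda_c$ and a word $w_c$, with the following properties.

(i) For all real edge weights, $w_c$ maps the vector with entries $x_p+\varphi_p$ in the registers and $-\infty$ elsewhere to the vector with entries $c(x)_p+\varphi_p+\lambda_c$ in the registers and $-\infty$ elsewhere.

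(ii) The word $w_c$ begins with $\sharp\sharp\,\iota^{c+2}\,\cm{kill}(\nu+4)$, contains no other factor $\sharp\sharp$, and ends with $\cm{kill}(\nu+1)\cdots\cm{kill}(\nu+4)$. The letter $\gamma$ occurs in $w_{\cm{go}}$ and in no other $w_c$.

\head{Proof:} For now omit $\gamma$, and use $\sharp$ only in the combination $\natural=\sharp\iota$, which we treat as one idle letter. The support of a vector is the set of slots where it is finite. A word {\it realizes} a map on a set $J$ of slots if, for all edge weights and all vectors supported in $J$, it acts as that map followed by adding one fixed form to every coordinate. In Steps 1--3 all sets $J,J'$ have $\nu+2$ elements, and $I=\{1,\dots,\nu+2\}$.

{\it Step 1: inverses.} A {\it weighted bijection} $J\to J'$ moves the coordinates along a bijection and adds a form to each. If $p\in J$ and $q\notin J$, the word $\cm{copy}(p,q)\cm{kill}(p)$ realizes a weighted bijection that moves $p$ to $q$ and fixes the other slots of $J$. As there is always an empty slot, every bijection $J\to J'$ is realized with some weights.

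Let $f:J\to J'$ be a realized weighted bijection. Choose a realized $g:J'\to J$ such that $fg$ (first $f$, then $g$) permutes $J$ in a single cycle. Under $(fg)^{\nu+2}$ each coordinate goes once around this cycle, so all coordinates receive the same form. Hence $g(fg)^{\nu+1}$ realizes $f^{-1}$.

{\it Step 2: translations.} Let $V$ be the set of forms $\theta$ such that, for all distinct $p,q\in I$, adding $\theta$ at $p$ and $-\theta$ at $q$ is realized on $I$. By Step 1, $V$ is a group. We claim:
\begin{equation}
\mbox{if translation by }(t_p)_{p\in J}\mbox{ is realized on }J,\mbox{ then }t_p-t_q\in V\mbox{ for all }p,q\in J.
\end{equation}
Indeed, conjugating by realized weighted bijections $I\to J$ realizes on $I$ the translation by every rearrangement of $t$. Subtracting two rearrangements that differ by a transposition proves (4).

{\it Step 3: all weights modulo $V$.} An idle letter is a translation on every $J$, and $\cm{kill}(p)$ is one on every $J$ that avoids $p$. By (4), the loop weights of any such letter are congruent modulo $V$. In particular $\xi,\zeta\in V$.

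The letter $\cm{copy}(p,q)$ is a translation on every $J$ that avoids $p$, and $\cm{copy}(p,q)\cm{kill}(q)$ is one on every $J$ that avoids $q$. So the loop weights of $\cm{copy}(p,q)$ at slots other than $p$ are congruent, as are those at slots other than $q$. Hence all of them are congruent.

Subtract from all edge weights of each letter one of its loop weights. This does not change which maps are realized, and now every loop weight lies in $V$. Let $\chi(p,q)$ be the new weight of the edge from $p$ to $q$. For distinct slots $p,q,q'$, choose $J$ containing $p$ but neither $q$ nor $q'$. Moving the coordinate at $p$ to $q$ and back, or around the triangle $p,q,q'$, is a translation on $J$. By (4),
\[
\chi(p,q)+\chi(q,p)\in V,\qquad \chi(p,q)+\chi(q,q')+\chi(q',p)\in V.
\]
Put $\varphi_p=\chi(\nu+4,p)$ for $p\in I$; this is a difference of two original weights. Then
\begin{equation}
\chi(p,q)+\varphi_p-\varphi_q\in V\qquad(p,q\in I,\ p\ne q).
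\end{equation}

{\it Step 4: commands.} Call the coordinate at $p$ minus $\varphi_p$ the {\it content} of $p$, and consider vectors supported in $I'=\{1,\dots,\nu+1\}$. We can add any $\theta\in V$ to a single content, by putting $-\theta$ on the empty slot $\nu+2$. Measured in contents, all edges within $I'$ have weights in $V$, by Step 3 and (5).

These weights can now be removed. Before $\cm{copy}(p,q)$, subtract from $p$ the weight of the edge from $p$ to $q$, and from $q$ the weight of its loop. Afterwards, correct each slot other than $q$ by a translation. This realizes $x_q:=\max\{x_q,x_p\}$ exactly. In the same way $\cm{kill}(p)$, followed by corrections, realizes $x_p:=-\infty$. Every command is a composition of these two operations and of additions of $\pm\xi,\pm\zeta$; the slot $\nu+1$ serves as temporary storage for exchanges.

It remains to attach the prescribed beginning and end. Idle letters commute, so the beginning acts as $\natural\natural\,\iota^c\,\cm{kill}(\nu+4)$. On vectors supported in the registers, both the beginning and the end realize translations with entries in $V$. We cancel these between them. Every other occurrence of $\sharp$ is followed by $\iota$, so no further $\sharp\sharp$ appears. Finally, for $w_{\cm{go}}$ we insert $\gamma$ after the beginning, and cancel it by applying Steps 1 and 2 to the alphabet that includes $\gamma$. \qed

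\subsection*{{\it D. The Positive Automata}}

We build two automata: one with events $\alpha,\beta$ for basic programs, and one with events $\alpha,\beta,\gamma$ for extended programs. The construction is the same, and ``program'' refers to the relevant class. We first specify a set of {\it strong} edges.

{\it The core.} List the letters other than $\gamma$ as $g_0=\iota,g_1,\dots,g_N=\sharp$, and encode $g_t$ by $\alpha^t\beta$. The letter $\gamma$ encodes itself. The {\it core states} are the pairs $(p,t)$, where $p$ is a slot and $0\le t\le N$. We identify $(p,0)$ with the slot $p$ and give it the state number $p$. The strong core edges are:
\begin{itemize}
\item an $\alpha$-edge from $(p,t)$ to $(p,t+1)$, for $t<N$;
\item a $\beta$-edge from $(p,t)$ to $q$, for each edge of $g_t$ from $p$ to $q$;
\item a $\gamma$-loop at each slot, if $\gamma$ is present.
\end{itemize}
Core paths that start at a slot and read the code of a letter correspond to the edges of that letter. So Lemma 4 applies to any weighting of the core, the weight of an edge being the sum along the corresponding path.

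The encoding of $w_c$ is called a {\it block}. Let $\ell$ be the greatest length of a block; note that $\ell\ge N+1\ge2$. By Lemma 4(ii), no block is a prefix of another, and in a concatenation of blocks the string $\alpha^N\beta\alpha^N\beta$ occurs exactly at the beginnings of blocks. A string is {\it legal} if it is a prefix of the concatenation of the blocks of a program. The times $0=t_0<t_1<\cdots$ at which blocks begin are the {\it boundaries}.

Legality is a local property:
\begin{equation}
\begin{array}{l}
\mbox{if $s$ is legal, $|s|\ge2\ell$, and the last $2\ell+1$ events of $s\sigma$ form}\\
\mbox{a factor of a legal string, then $s\sigma$ is legal.}
\end{array}
\end{equation}
To see this, observe that the last $2\ell$ events of $s$ contain a whole block. In the other legal string this occurrence also begins at a boundary, and so it is the block of the same command. Join the first program up to that command to the second program after it. The result is a program, and its encoding begins with $s\sigma$.

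{\it The monitor.} For each string $f$ of length $2\ell+1$ that is not a factor of a legal string, add a strong chain reading $f$, with $2\ell$ new interior states. Its first event is read from every core state, and its last event leads to every core state. Add also the state $\cm{st}$. For each illegal string $f$ of length at most $2\ell$, add a strong chain reading $f$, with new interior states, from $\cm{st}$ to every core state. No strong edge enters $\cm{st}$.

{\it The grades.} In the {\it nominal instance}, every strong edge has grade $0.9$. Every other entry of the event matrices is a {\it weak} edge and has grade $0.1$. The plant has initial grade $1$ at $\cm{st}$, $0.9$ at $\top$, $0.3$ at the other registers, and $0.1$ elsewhere. The specification has $p_0(m)=0.1$.

Define the {\it weight} of a grade $a$ as $\log_3(a/0.9)$. The grades $0.9$, $0.3$, $0.1$ have weights $0$, $-1$, $-2$, and the grade $1$ has a weight in $(0,0.1)$. The weight of a path starting at time $0$ includes its initial weight. A string is then bad exactly when its heaviest path is heavier in $\tilde G$ than in $\tilde H$. Put
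\[
\eta=\min\{1/(2R),\ 1/(1000\ell)\}.
\]
An instance is {\it near-nominal} if every event weight is within $\eta$, and every initial weight within $0.02$, of its nominal value. Its event grades are then less than $1$. The forms $\xi,\zeta$ of Lemma 4 are the numbers in (2), and
\[
|\xi|,|\zeta|\le2\eta\le1/R,\qquad |\varphi_p|\le2\ell\eta\le0.002.
\]
Its {\it initial contents} $x$ are defined by letting $x_p+\varphi_p$ be the initial weight of register $p$ in $\tilde G$.

\head{Lemma 5.} Consider a near-nominal instance with initial contents $x$.

(i) Let $s$ be a string, and take a program whose encoding begins with the longest legal prefix of $s$. If this prefix contains no complete $\cm{check}$ block, or if the program started at $x$ has $Z\ge x_m$, then $s$ is not bad.

(ii) Suppose $\xi\ne0$, and that a program started at $x$ reaches $\cm{check}$ with $Z<x_m$ while keeping the work registers in $[-1.1,-0.9]$. Let $s$ be its encoding up to the end of the $\cm{check}$ block. Then $st$ is bad for infinitely many $t\in\{\alpha,\beta\}^*$.

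\medskip
Intuitively, the cover hides the one lowered grade, and the monitor erases the difference if the string ceases to be legal. The difference becomes visible only if it survives $\cm{check}$ and is then raised above the cover.

\head{Proof:} For a program $c_1c_2\cdots$, put $\Lambda_i=\lambda_{c_1}+\dots+\lambda_{c_i}$. By Lemma 4 there is a strong core path $\tau$ that reads the encoded program, is at $\top$ at every boundary, and gains $\lambda_c$ on each block $c$. In particular,
\begin{equation}
|\Lambda_{i'}-\Lambda_i|\le\eta\,|t_{i'}-t_i|.
\end{equation}

(i) Let $\pi$ be a path in $\tilde G$ that reads $s$ and starts at $m$. It suffices to find a path that reads $s$, starts elsewhere, and is at least as heavy, since that path has the same weight in $\tilde H$.

Let $\pi'$ be the longest initial part of $\pi$ that uses only strong core edges, reads a legal string, and does not go beyond the end of a $\cm{check}$ block. Let $t$ be its length. Up to and including $\cm{check}$, the commands carry the content of $m$ only to $m$ and add nothing to it. By Lemma 4, at each boundary $t_i\le t$ the path $\pi'$ is at $m$ with weight at most $x_m+\varphi_m+\Lambda_i$. So at time $t$ the path $\tau$ is heavier than $\pi'$ by at least $0.96-2\ell\eta>0.9$.

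If $\pi'=\pi$, we use $\tau$. If $t=t_i$ is the end of the $\cm{check}$ block, Lemma 4 gives a path from a work register that is at $m$ at time $t$ with weight $Z+\varphi_m+\Lambda_i$. As $Z\ge x_m$, it can replace $\pi'$.

In the remaining cases, let the next edge of $\pi$ lead to the state $q$. We find a heavier path to $q$ at time $t+1$, and continue it as $\pi$.
\begin{itemize}
\item Suppose the edge is weak. Follow $\tau$ until time $t$ and take the edge to $q$, whose weight is at least $-2-\eta$. This loses at most $2\eta$ of the advantage $0.9$.
\item Suppose the edge is strong and enters the monitor. Every core state has a strong edge to $q$ with the same event, so the same replacement works.
\item Otherwise $q$ is a core state and the first $t+1$ events of $s$ are illegal. If $t\ge2\ell$, follow $\tau$ until time $t-2\ell$ and then the monitor chain to $q$ provided by (6). This loses at most $(4\ell+2)\eta$ of the advantage. If $t<2\ell$, use the chain from $\cm{st}$ to $q$. Its weight is at least $-2\ell\eta$, whereas $\pi$ has weight at most $-0.98+2\ell\eta$ at that time.
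\end{itemize}

(ii) Let $\tilde H'$ be the plant with the initial content of $m$ lowered to
\[
x'_m=\max\{Z,\ x_m-0.01\}<x_m .
\]
Then $K\subseteq{\cal L}_{\tilde H'}$, so it suffices to compare $\tilde G$ with $\tilde H'$. After $\cm{check}$, the register machine holds $x_m$ in $m$ when started from $\tilde G$, and $x_m'$ when started from $\tilde H'$. Continue the program by adding $|\xi|$ to $m$ until the latter content exceeds $0.3$, and then alternately subtract and add $|\xi|$ forever. Let $x'(i)$ be the contents after $i$ commands, starting from $\tilde H'$. They all lie in $[-1.1,0.4]$.

We consider paths in $\tilde H'$ that read the encoding of this program. A path {\it visits} a register if it is in that register at a boundary. At a boundary $t_i$, its {\it reduced weight} is its weight minus $\Lambda_i$.

Every stretch of $7\ell$ strong edges contains a visit. Indeed, the stretch reads a factor of a legal string, so it cannot cross the monitor from the core to the core. It therefore spends at most $2\ell$ steps outside the core at each end, and reads two consecutive blocks within the core. The first block ends with $\beta$ and leaves the path in a slot. The second ends by killing all slots other than the registers, and leaves it in a register.

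Now take a segment between two boundaries, with no visit strictly between them, and let $b$ be its number of weak edges. Each maximal strong stretch in it has at most $7\ell+1$ edges, so its length is at most $8\ell(b+1)$. By (7), the reduced weight increases along it by at most
\begin{equation}
-2b+16\ell\eta(b+1)\le
\begin{cases}0.02&\mbox{if }b=0,\\ -1.9&\mbox{if }b\ge1.\end{cases}
\end{equation}

We claim that a path visiting $p$ at $t_i$ has reduced weight at most $x'(i)_p+\varphi_p$. This holds for $i=0$, and we use induction. Consider the segment since the previous visit, or since time $0$ if there was none. Its starting reduced weight is at most $0.41$. There are three cases.
\begin{itemize}
\item If it contains a weak edge, (8) bounds the reduced weight by $-1.49$, which is less than $x'(i)_p+\varphi_p$.
\item If it is strong and starts in a register, it cannot cross the monitor. It is then a core path reading one block, and Lemma 4 gives the claim.
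\item If it is strong and starts at time $0$ outside the registers, it does not start at $\cm{st}$, since no chain from $\cm{st}$ can be completed on a legal string. Its initial weight is thus at most $-1.98$, and (8) gives the claim.
\end{itemize}

For all large $i$ we have $x'(i)_m>0.29$. By Lemma 4, a heaviest path of length $t_i$ then has reduced weight at least $0.28$. Consider its last visit. By (8), such a visit exists and has reduced weight at least $0.26$, because all initial weights are below $0.1$. By the claim, it is a visit to $m$ after $\cm{check}$. At that boundary Lemma 4 gives a path to $m$ in $\tilde G$ that is heavier by at least $x_m-x_m'>0$. Substituting it shows that the prefix of length $t_i$ is bad. \qed

\section*{IV. Undecidability on Open Sets}

\subsection*{{\it A. Testing Controllability}}

\head{Theorem 1.} There are an integer $n$, two $n\times n$ matrices $\alpha^\circ,\beta^\circ$ with entries in $\{0.1,0.9\}$, and $\rho>0$ such that the following hold whenever $\uc(\alpha)$ and $\uc(\beta)$ are positive.

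(i) From $j\in\mathbb N$ one can compute a cube ${\cal B}_j$ of instances with positive grades, having a rational center and a rational radius. The center has events $\alpha^\circ,\beta^\circ$ and is controllable. If $j\notin\Halt$, every instance in ${\cal B}_j$ has $K=L$ and is controllable. If $j\in\Halt$, every nonresonant instance in ${\cal B}_j$ has $K^<=0$ and is not controllable.

(ii) Fix any nonresonant pair of rational matrices within $\rho$ of $\alpha^\circ,\beta^\circ$, and let $\uc$ be rational. Then controllability of instances with these two events, given their rational initial vectors, is $\Pi^0_1$-complete.

\medskip
Intuitively, (i) says that even when a model is controllable, one cannot decide whether all of its small perturbations are controllable or almost none are.

\head{Proof:} Use the two-event automaton of Section III-D, with nominal events $\alpha^\circ,\beta^\circ$. Put $\rho=\eta/20$. Changing a grade that is at least $0.1$ by less than $\eta'/20$ changes its weight by less than $\eta'$, for any $\eta'\le\eta$.

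Consider a near-nominal instance whose initial contents are $j$-close. If $j\notin\Halt$, Lemmas 3(i) and 5(i) show that no string is bad. So $K=L$, and (1) holds. If $j\in\Halt$ and the instance is nonresonant, Lemmas 3(ii) and 5(ii) give infinitely many bad strings. By Lemma 1(i), $K^<(\epsilon)=0$, and hence $K^<=0$. Since $K(\epsilon)=1$, the instance is not controllable.

(i) For the nominal events, all $\varphi_p$ vanish. Take the nominal instance, and replace the initial grade of each work register $p$ by a rational whose weight is within $\delta_j/16$ of $-1+\Delta^{(j)}_p$. This is the center. Put $\eta_j=\min\{\eta,\delta_j/(100\ell)\}$, and take the radius $\eta_j/20$. Within this cube, each difference $x_p-x_m$ moves by at most $(4\ell+2)\eta_j<\delta_j/16$. All its instances are therefore near-nominal with $j$-close initial contents, and the preceding paragraph applies.

At the center $\xi=\zeta=0$, so no command changes $h$. Hence $Z\ge x_h>x_m$ for every program that reaches $\cm{check}$, and $K=L$ by Lemma 5(i).

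(ii) The numbers $\varphi_p$ are now fixed computable reals. Give each work register a rational initial grade whose weight is within $\delta_j/16$ of $-1-\varphi_m+\varphi_p+\Delta_p^{(j)}$, and keep the other initial grades nominal. The instance is near-nominal and its initial contents are $j$-close. It is therefore controllable exactly when $j\notin\Halt$. Membership in $\Pi^0_1$ holds because (1) is decidable for each $s$ and $\sigma$. \qed

A {\it sound test} is an algorithm that takes a rational instance and either decides its controllability correctly or gives no answer. It need not terminate.

\head{Corollary 1.} Fix positive values of $\uc(\alpha)$ and $\uc(\beta)$. For every sound test there is a cube of controllable instances, with $n$ states, two events and positive grades, in which the test answers on no nonresonant instance. Among the instances of this cube whose grades have $D$ decimal places, the proportion on which it answers tends to $0$ as $D\to\infty$.

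\head{Proof:} Consider the set of $j$ for which the test answers ``controllable'' on some nonresonant rational instance in ${\cal B}_j$. It is recursively enumerable, and it is disjoint from $\Halt$ by Theorem 1(i). It must therefore miss some $j\notin\Halt$. The cube ${\cal B}_j$ has the first property.

For the second, the instances with $\beta_{11}=\beta_{33}$ have proportion $O(10^{-D})$. Fix $\beta_{11}\ne\beta_{33}$. Resonance then forces $\beta_{22}/\beta_{33}$ to be an integer power of one rational number other than $1$. Its numerator and denominator are at most $10^D$, which leaves $O(D)$ values of $\beta_{22}$. So the resonant instances have proportion $O(D\,10^{-D})$. \qed

\head{Remark 2.} The proofs distinguish $K=L$ from $K\ne L$, so Theorem 1 and Corollary 1 hold with ``equivalent'' in place of ``controllable.'' In particular, equivalence of max-plus automata is undecidable for two letters and a fixed number of states even when every initial and transition weight is finite, the weights being logarithms of rationals.

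\subsection*{{\it B. Maximally Permissive Supervisors}}

A real function on strings is {\it computable from the grades} if a Turing machine with the binary expansions of the grades as an oracle can approximate it to any prescribed accuracy. We use the same term for supervisors and for sequences of strings. The machine may depend on the instance. For rational grades this is ordinary computability.

\head{Theorem 2.} There is a cube ${\cal B}$ of instances with three events $\alpha,\beta,\gamma$ and positive grades, centered at an instance with grades in $\{0.1,0.3,0.9\}$, such that the following hold whenever $\uc(\alpha),\uc(\beta)>0$ and $\uc(\gamma)=0$.

(i) Every instance in ${\cal B}$ has an admissible maximally permissive supervisor.

(ii) For every nonresonant instance in ${\cal B}$ there is a sequence of strings $s_j$, computable from the grades, with
\[
K^<(s_j)=\begin{cases}K(s_j)>0&\mbox{if }j\notin\Halt,\\ 0&\mbox{if }j\in\Halt.\end{cases}
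\]

(iii) For almost every instance in ${\cal B}$, and for every nonresonant rational one, $K^<$ is not computable from the grades. Moreover, for these instances, every admissible supervisor $\tilde S$ that is computable from the grades and satisfies ${\cal L}_{\tilde S/\tilde G}\subseteq K$ has ${\cal L}_{\tilde S/\tilde G}(s)=0$ for infinitely many $s$ with $K^<(s)=K(s)>0$.

\head{Proof:} Use the three-event automaton of Section III-D, and let ${\cal B}$ be the cube of radius $\eta/20$ around the nominal instance. Its instances are near-nominal, and the initial contents of $m$ and of the work registers are within $0.003$ of $-1$.

(i) In an extended program $\cm{go}$ precedes $\cm{check}$, and the block of $\cm{go}$ contains $\gamma$. So no string over $\{\alpha,\beta\}$ is bad, by Lemma 5(i). Lemma 1(ii) gives $K^<(\epsilon)=1$, and [14, Theorem 1] provides the supervisor.

(ii) Since $\mathbb Z\xi+\mathbb Z\zeta$ is dense, some sequence of $\cm{set}$ commands makes the contents $j$-close. Ordering them as in the proof of Lemma 3 keeps the work registers in the open interval $(-1.1,-0.9)$. These requirements are strict inequalities, so such a sequence can be found by a search using approximations of the grades. Let $s_j$ be its encoding followed by the block of $\cm{go}$.

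Suppose $j\in\Halt$. Append the basic program of Lemma 3(ii). Its blocks contain no $\gamma$, so Lemma 5(ii) gives infinitely many bad strings $s_jt$ with $t\in\{\alpha,\beta\}^*$. By Lemma 1(i), $K^<(s_j)=0$.

Suppose $j\notin\Halt$. Let $s'$ be a prefix of $s_j$ and let $t\in\{\alpha,\beta\}^*$. If the longest legal prefix of $s't$ contains a complete $\cm{check}$ block, then it contains a $\cm{go}$ block. The first $\gamma$ of $s't$ lies in this block and also in $s'$, so it is the first $\gamma$ of $s_j$. Hence the $\cm{go}$ blocks of the two strings begin at the same position. As the blocks form a prefix code, they are preceded by the same $\cm{set}$ commands. The basic part of the program thus starts from $j$-close contents, and $Z>x_m$ by Lemma 3(i). In either case Lemma 5(i) shows that $s't$ is not bad. By Lemma 1(ii), $K^<(s_j)=K(s_j)$, which is positive because all grades are.

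(iii) A set that is recursively enumerable relative to every oracle in a set of positive measure is recursively enumerable [6]. So for almost every instance, the complement of $\Halt$ is not recursively enumerable relative to the grades. The same holds for every rational instance. Fix a nonresonant instance with this property.

If $K^<$ were computable from the grades, we could enumerate $\{j:K^<(s_j)>0\}$, which is the complement of $\Halt$. This proves the first assertion.

Let $\tilde S$ be as stated. Its closed loop is computable from the grades. It is also controllable, and so contained in $K^<$; thus it vanishes at $s_j$ for all $j\in\Halt$. Let $F$ be the set of strings $s_j$, $j\notin\Halt$, at which it vanishes. By (ii), the complement of $\Halt$ is
\[
\{j:\ {\cal L}_{\tilde S/\tilde G}(s_j)>0\ \mbox{ or }\ s_j\in F\}.
\]
If $F$ were finite, this set would be recursively enumerable relative to the grades. Hence $F$ is infinite. \qed

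\subsection*{{\it C. The Exceptional Set}}

The next statement adapts Gaubert's finiteness argument [8] to the computing tree of [14]. We include it to show that ``almost every'' cannot be replaced by ``every'' in Theorem 1.

\head{Proposition 1.} Controllability is decidable for instances with positive rational grades and rational $\uc$, if all event grades are positive integer powers of a single rational $\theta\in(0,1)$.

\head{Proof:} For nonempty $s$, the ratio of any two entries of $q_0\circ s$ is at least the smallest event grade. Each entry of $p_0\circ s$ is between $p_0(m)/q_0(m)$ and $1$ times the corresponding entry of $q_0\circ s$. Every entry of either vector is an initial grade times a power of $\theta$. Consequently the normalized pairs $(q_0\circ s,\ p_0\circ s)/L(s)$ take finitely many values. They are the states of a computable deterministic automaton that recognizes the bad strings.

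Since $K(s\sigma)<K(s)$, condition (1) fails at $(s,\sigma)$ exactly when $s\sigma$ is bad and $K(s\sigma)<\uc(\sigma)$. If infinitely many bad strings end in an event of $\tilde\Sigma_+$, it fails, because $K$ tends to $0$ on long strings. Otherwise there are finitely many strings to examine. \qed

\head{Remark 3.} As $\theta$ may be arbitrarily close to $1$, these instances are dense. If all of them in ${\cal B}_j$ were uncontrollable whenever $j\in\Halt$, then testing one would decide $\Halt$. So the exception in Theorem 1(i) cannot be avoided by another construction. For the same reason, no computable rule for rounding grades to powers of a common base preserves controllability for all nonresonant rational instances.

\section*{V. Concluding Remarks}

The lack of a general controllability test for max-product fuzzy DESs, observed in [14], is not caused by zero grades or by exact coincidences between grades. It persists for two events, a fixed number of states and positive grades, on open sets from which only a null set has been removed. With one controllable event added, maximally permissive supervisors exist but are not computable for almost every system in a fixed open set.

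The theorems concern particular open sets. They do not say that every region of the parameter space is hard. Our number of states is very large and our cubes are very small; we have not tried to optimize either. The applications in [11,14] use only a few states, so the least number of states for which Theorem 1 holds would be worth determining. Oka's decision procedure for two states [13] assumes integer max-plus weights, and we do not know whether controllability is decidable for two states and arbitrary rational grades.

\section*{References}
{\small
\begin{itemize}
\item[{[1]}] S. Almagor, U. Boker, and O. Kupferman, ``What's decidable about weighted automata?'' {\it Inform. Comput.}, vol. 282, 104651, 2022.
\item[{[2]}] S. Almagor, M. Cadilhac, F. Mazowiecki, and G. A. P\'erez, ``Weak cost register automata are still powerful,'' arXiv:1804.06336, 2018.
\item[{[3]}] O. Bournez, D. S. Gra\c{c}a, and E. Hainry, ``Computation with perturbed dynamical systems,'' {\it J. Comput. System Sci.}, vol. 79, pp. 714--724, 2013.
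\item[{[4]}] Y. Cao and M. Ying, ``Supervisory control of fuzzy discrete event systems,'' {\it IEEE Trans. Syst., Man, Cybern. B}, vol. 35, pp. 366--371, 2005.
\item[{[5]}] L. Daviaud, P. Guillon, and G. Merlet, ``Comparison of max-plus automata and joint spectral radius of tropical matrices,'' in {\it Proc. MFCS}, 2017; arXiv:1612.02647.
\item[{[6]}] K. de Leeuw, E. F. Moore, C. E. Shannon, and N. Shapiro, ``Computability by probabilistic machines,'' in {\it Automata Studies}, Princeton Univ. Press, 1956, pp. 183--212.
\item[{[7]}] N. Fijalkow, H. Gimbert, F. Horn, and Y. Oualhadj, ``Two recursively inseparable problems for probabilistic automata,'' in {\it Proc. MFCS}, 2014; arXiv:1709.03122.
\item[{[8]}] S. Gaubert, ``On the Burnside problem for semigroups of matrices in the $(\max,+)$ algebra,'' {\it Semigroup Forum}, vol. 52, pp. 271--292, 1996.
\item[{[9]}] T. A. Henzinger and J.-F. Raskin, ``Robust undecidability of timed and hybrid systems,'' in {\it Proc. HSCC}, LNCS 1790, 2000.
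\item[{[10]}] D. Krob, ``The equality problem for rational series with multiplicities in the tropical semiring is undecidable,'' {\it Internat. J. Algebra Comput.}, vol. 4, pp. 405--425, 1994.
\item[{[11]}] F. Lin and H. Ying, ``Modeling and control of fuzzy discrete event systems,'' {\it IEEE Trans. Syst., Man, Cybern. B}, vol. 32, pp. 408--415, 2002.
\item[{[12]}] Yu. V. Matiyasevich, {\it Hilbert's Tenth Problem}, MIT Press, 1993.
\item[{[13]}] K. Oka, ``Two-state max-plus comparison is decidable,'' arXiv:2609.00678, 2026.
\item[{[14]}] D. Qiu, ``Supervisory control of fuzzy discrete event systems: A formal approach,'' {\it IEEE Trans. Syst., Man, Cybern. B}, vol. 35, pp. 72--88, 2005; arXiv:cs/0605106.
\item[{[15]}] P. J. Ramadge and W. M. Wonham, ``Supervisory control of a class of discrete event processes,'' {\it SIAM J. Control Optim.}, vol. 25, pp. 206--230, 1987.
\item[{[16]}] K. Schmidt and Y. Boutalis, ``Computation of supremal controllable sublanguages and infimal controllable superlanguages for fuzzy discrete event systems,'' in {\it Proc. Mediterranean Conf. Control and Automation}, 2008.
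\item[{[17]}] S. Turaev, N. H. Sarmin, and W. H. Fong, ``Reliability-aware Z-grammars and Z-automata over a credible-grade semiring,'' arXiv:2611.07781, 2026.
\end{itemize}
}
\end{document}
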